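\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{fact}[theorem]{Fact}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bw}{\mathbf{w}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bG}{\mathbf{G}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\J}[1]{\mathbf{J}_{#1}}
\newcommand{\lmin}{\lambda_{\min}}
\newcommand{\relu}{\ensuremath{\mathsf{ReLU}}}
\newcommand{\elu}{\ensuremath{\mathsf{ELU}}}
\newcommand{\selu}{\ensuremath{\mathsf{SELU}}}

\title{Effect of a Kink on the Gram Matrix of a Neural Net:\\ A One-Variable Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

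\begin{document}
\maketitle

\begin{abstract}
Convergence guarantees for wide two-layer networks rest on the least eigenvalue of the Gram matrix of gradients at initialization. Panigrahi, Shetty and Goyal proved that this eigenvalue is at least inverse-polynomial on separated data if the activation has a kink, and that it can be far smaller if the activation is smooth. We give short elementary proofs of both statements.
\begin{itemize}
\item If the $r$-th derivative of the activation has a jump, then for $n$ points with separation $\delta$ the least eigenvalue is $\Omega(\delta^{2r-1}n^{-2r})$ with high probability at width $\Omega(n^2\delta^{-1}\log(n/\delta))$. The case $r=2$, which includes \elu{}, implies their main theorem and improves its factor $n^{-8}/\log n$ to $n^{-4}$. The proof takes under a page and uses one-variable calculus and the scalar Chernoff bound.
\item For $\tanh$ on low-dimensional data, their upper bound follows at all widths from a single first-moment estimate.
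\end{itemize}
\end{abstract}

\section{Introduction}

A sufficiently wide neural network, trained with small steps, stays close to its linearization at the initial weights. Its training error then decays at a rate controlled by the least eigenvalue of a Gram matrix $\bG$ \citep{JGH,DZPS}. To turn this into a bound on the running time, one has to estimate $\lmin(\bG)$ in terms of the data and the activation.

\paragraph{The role of the activation.}
\citet{PSG} showed that what matters is smoothness. Their main lower bound concerns activations such as \elu{}, whose second derivative jumps at a point. This case is harder than \relu{} because the gradient of the network is now continuous in the weights, so crossing the kink produces no jump in it. Their proof handles this with two nested Gaussian perturbations, a multivariate Taylor expansion and a case analysis.

\paragraph{Our results in brief.}
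We replace these steps by an observation about a function $g$ of one variable. If $g'$ jumps by $1$, then one of the two one-sided slopes has magnitude at least $1/2$. On that side $g$ is monotone with large slope, so it cannot stay near zero.
\begin{itemize}
\item This gives the main theorem of \citet{PSG} with a larger eigenvalue, a smaller width and a smaller failure probability. The same lines handle a jump in a derivative of any order. Appendix~\ref{app:kink} contains the whole proof.
\item As a complement, we shorten the proof of their upper bound for $\tanh$ (Appendix~\ref{app:tanh}).
\end{itemize}
We do not revisit their results that are specific to \relu{}, to smoothed data or to deep networks.

\section{Preliminaries}

We write $\|\cdot\|$ for the Euclidean norm and $\lambda_1\ge\dots\ge\lambda_n=\lmin$ for the eigenvalues of a symmetric $n\times n$ matrix. The network is $\bx\mapsto m^{-1/2}\sum_{k=1}^m a_k\phi(\bw_k^T\bx)$, with independent initial weights $\bw_k\sim\mathcal N(0,\mathbf I_d)$ and $a_k\sim\mathcal N(0,1)$. For inputs $\bx_1,\dots,\bx_n\in\R^d$ with $n\ge2$, the Gram matrix $\bG$ of the gradients with respect to the hidden weights has entries
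\[
g_{ij}=\frac1m\sum_{k=1}^m a_k^2\,\phi'(\bw_k^T\bx_i)\,\phi'(\bw_k^T\bx_j)\,\langle\bx_i,\bx_j\rangle .
\]
This is the matrix $\bG^{(0)}$ of \citet{PSG}. We put $\bG^\infty=\E\,\bG$. For $\zeta\in\R^n$,
\begin{equation}\label{eq:form}
\zeta^T\bG\zeta=\frac1m\sum_{k=1}^m a_k^2\,\|f_\zeta(\bw_k)\|^2,
\qquad\text{where}\quad
f_\zeta(\bw)=\sum_{i=1}^n\zeta_i\,\phi'(\bw^T\bx_i)\,\bx_i .
\end{equation}

The hypotheses on the data and on the activation are those of \citet{PSG}.

\begin{assumption}\label{a1}
Every $\bx_i$ is a unit vector.
\end{assumption}

\begin{assumption}\label{a2}
There is $\delta\in(0,1]$ such that $\|\bx_j-\langle\bx_i,\bx_j\rangle\bx_i\|\ge\delta$ whenever $i\ne j$.
\end{assumption}

For an integer $r\ge1$, the activation $\phi$ satisfies $\J r$ if, for some $\alpha\in[-1,1]$, it is $C^{r+1}$ on each of $(-\infty,\alpha]$ and $[\alpha,\infty)$, and:
\begin{itemize}
\item on each half-line, $|\phi^{(j)}|\le1$ for $1\le j\le r+1$;
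\item at $\alpha$, the one-sided derivatives of each order below $r$ agree;
\item at $\alpha$, the one-sided derivatives of order $r$ differ by $1$ in absolute value.
\end{itemize}
Thus \relu{} satisfies $\J1$, and \elu{}, which equals $e^t-1$ for $t<0$ and $t$ for $t\ge0$, satisfies $\J2$. When $r=1$, take either one-sided value for $\phi'(\alpha)$. Constants in asymptotic notation may depend on $r$.

\section{Review of Relevant Prior Work}

The statement to be reproved is the following.

\begin{theorem}[Theorem 4.1 of \citealp{PSG}]\label{thm:PSG}
Suppose that Assumptions~\ref{a1} and~\ref{a2} hold, $\phi$ satisfies $\J2$, and
\[
m>\max\big\{\Omega(n^3\delta^{-1}\log(n/\delta)),\ \Omega(n^2\delta^{-1}\log d)\big\}.
\]
Then $\lmin(\bG)=\Omega(\delta^3n^{-8}/\log n)$, except with probability $e^{-\Omega(\delta m/n^2)}$.
\end{theorem}

Its original proof first treats $\J1$, obtaining $\Omega(\delta/n^3)$ by adapting a Gaussian splitting argument of \citet{ALS}. For $\J2$ it splits $\bw$ a second time and expands the scalar sum $\sum_i\zeta_i\phi'(\bw^T\bx_i)$ around the larger part. The $\J1$ argument bounds the gradient from below. The remainder is then estimated, and two cases are analyzed according to the size of the constant term. Finally, a net gives uniformity in $\zeta$, and a union bound over the $d$ coordinates passes from the scalar sum to $f_\zeta$. We keep the general plan of an estimate for one neuron followed by a net, and need none of the other steps.

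For \relu{}, isolating the kink of one data point is an established idea \citep{LL,DZPS,ALS,ZCZG}. The form we use is to choose the largest coefficient and condition on the part of $\bw$ orthogonal to the corresponding point. We take it from the proof by \citet{OS} that $\lmin(\bG^\infty)=\Omega(\delta/n^2)$.

A second line of work expands $\bG^\infty$ in Hermite polynomials or spherical harmonics \citep{OS,NM,KMM}. This can give a much better dependence on $n$. Recent dimension-free bounds are in \citet{BRS}, whose Remark~4.7 also discusses the tight order $\delta/\sqrt{\log n}$ for the \relu{} derivative kernel. \citet{HS} describe the infinite-width kernels of activations such as \elu{} and \selu{}. However, the usual passage from $\bG^\infty$ to $\bG$ by matrix concentration asks for a width of order at least $1/\lmin(\bG^\infty)$. Under $\J2$ this can be $\Omega(\delta^{-3})$ already for three points (Proposition~\ref{prop:sharp}). That route therefore does not reach the width in Theorem~\ref{thm:PSG}.

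\section{Main Results}

\subsection{Activations with a kink}

\begin{theorem}\label{thm:kink}
For every $r\ge1$ there are constants $c_r,C_r>0$ with the following property. If Assumptions~\ref{a1} and~\ref{a2} hold, $\phi$ satisfies $\J r$, and $m\ge C_r\,n^2\delta^{-1}\log(n/\delta)$, then
\[
\lmin(\bG)\ \ge\ c_r\,\frac{\delta^{2r-1}}{n^{2r}}
\]
with probability at least $1-e^{-c_r\delta m/n}$.
\end{theorem}

Taking $r=2$ gives Theorem~\ref{thm:PSG}. The eigenvalue bound gains a factor $n^4\log n$, the width and the exponent in the probability each gain a factor $n$, and the condition involving $d$ disappears. Taking $r=1$ improves the $\J1$ bound of \citet{PSG} to $\Omega(\delta/n^2)$. For larger $r$ they indicate an extension without giving the details, with an exponent of $n$ that grows exponentially in $r$. Here the exponent is $2r$.

\subsection{Smooth activations}

\begin{theorem}\label{thm:tanh}
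Let $\phi=\tanh$, let Assumption~\ref{a1} hold, and let $d'$ be the dimension of the span of the data. For all $m\ge1$ and $1\le k\le n$,
\[
\E\,\lambda_k(\bG)\ \le\ 48\,n\exp\big(-k^{1/(2d')}/3\big).
\]
In particular, if $d'=O(\log^{0.75}n)$, then with probability at least $1-n^{-3.5}$ all eigenvalues of index $k\ge\lceil n/d'\rceil$ are at most $\exp(-\Omega(n^{1/(2d')}))$.
\end{theorem}

The last assertion is Theorem~4.4 of \citet{PSG}.

\section{Extensions}

The unit constants in $\J r$ are only a normalization. Suppose that, after $\phi$ is rescaled to have a jump of size $1$, its derivatives are bounded by $B\ge1$. The proof in Appendix~\ref{app:kink} then applies with $Bn$ in place of $n$ in the definitions of $\epsilon$ and $N$. This covers \selu{} and leaky \relu{}. The law of the output weights enters only through $\Pr(|a_k|\ge1)\ge1/4$, so random signs may be used as well.

The exponent of $\delta$ in Theorem~\ref{thm:kink} is optimal. This follows from the next statement, which is proved in Appendix~\ref{app:sharp} and is not used in the other proofs.

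\begin{proposition}\label{prop:sharp}
Let $\phi$ satisfy $\J r$. For every sufficiently small $\delta$ there are $r+1$ points in $\R^2$ satisfying Assumptions~\ref{a1} and~\ref{a2} for which $\E\,\lmin(\bG)\le\lmin(\bG^\infty)=O(\delta^{2r-1})$.
\end{proposition}

\section{Proof Sketch}

\paragraph{Activations with a kink.}
Take $r=2$ and suppose that $|\zeta_1|=\|\zeta\|_\infty=1$. Restrict $\langle f_\zeta,\bx_1\rangle$ to a random line in direction $\bx_1$, and call the restriction $g$. For most such lines, no other kink lies within $\epsilon=\delta/(4n)$ of the kink due to $\bx_1$. At that kink $g'$ jumps by $1$, and next to it $|g''|\le n$. Hence $|g'|\ge1/4$ along an interval of length $\epsilon$ on one side, and $|g|\ge\epsilon/16$ on a quarter of this interval. So an $\Omega(\epsilon)$ fraction of the neurons contribute $\Omega(\epsilon^2)$ each to the average in \eqref{eq:form}. Rounding $\zeta$ to a grid makes this uniform, and dividing by $\|\zeta\|^2\le n$ gives $\Omega(\delta^3/n^4)$.

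For general $r$ we pass from a derivative to its primitive $r-1$ times. This is the classical sublevel-set argument associated with van der Corput's lemma \citep[see][]{CCW}. Counting the neurons with a large contribution is in the spirit of the small-ball method of \citet{KM}.

\paragraph{Smooth activations.}
As in \citet{PSG}, replacing $\tanh'$ by a polynomial gives a matrix of low rank; \citet{MJBM} use the same idea at infinite width. The original proof has two regimes. It uses Chebyshev approximation for small $m$, and Hille's theorem on Hermite series together with Hoeffding's inequality for large $m$. We note that the expected squared Frobenius error, divided by $m$, does not depend on $m$. Markov's inequality therefore handles all widths at once. Cauchy's estimate and integration by parts supply the polynomial.

\section{Conclusion}

The eigenvalue bound for a kinked activation can be read off a single line in weight space, on one side of a single kink. This gives the optimal power of $\delta$ for every order of kink, at a width nearly linear in $1/\delta$. We have not tried to optimize the powers of $n$. It would be interesting to know whether a bound with only logarithmic dependence on $n$ holds for every $\J r$ activation at such widths.

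\appendix

\section{Lower Bound for Activations with a Kink}\label{app:kink}

Set
\[
\epsilon=\frac{\delta}{4n},\qquad h=\frac{\epsilon}{4^{r-1}},\qquad \tau=\frac{h^{r-1}}4 .
\]

\begin{fact}\label{fact:quarter}
If $u$ is $C^1$ with $|u'|\ge b>0$ on an open interval of length $4\ell$, then $|u|\ge b\ell$ throughout the first quarter or throughout the last quarter of the interval.
\end{fact}

\begin{proof}
The sign of $u'$ is constant. So in at least one of the two directions from the midpoint, $|u|$ increases at rate at least $b$.
\end{proof}

\begin{claim}\label{claim:one}
If $\|\zeta\|_\infty=1$ and $\bw\sim\mathcal N(0,\mathbf I_d)$, then $\Pr(\|f_\zeta(\bw)\|\ge\tau)\ge h/8$.
\end{claim}

\begin{proof}
Relabel the points so that $|\zeta_1|=1$, and let $\rho_i=\langle\bx_1,\bx_i\rangle\in[-1,1]$. Write $\bw=t\bx_1+\bv$, where $t\sim\mathcal N(0,1)$ is independent of $\bv\perp\bx_1$. For $i\ge2$, the Gaussian $\bv^T\bx_i$ has standard deviation at least $\delta$ by Assumption~\ref{a2}. It therefore falls in a given interval of length $2\epsilon$ with probability at most $\epsilon/\delta=1/(4n)$. Hence, with probability at least $3/4$,
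\begin{equation}\label{eq:isolated}
|\rho_i\alpha+\bv^T\bx_i-\alpha|>\epsilon\qquad\text{for all } i\ge2 .
\end{equation}
Fix such a $\bv$ and consider, for $|t-\alpha|<\epsilon$,
\[
g(t)=\langle f_\zeta(t\bx_1+\bv),\bx_1\rangle
=\zeta_1\phi'(t)+\sum_{i\ge2}\zeta_i\rho_i\,\phi'(\rho_it+\bv^T\bx_i).
\]
By \eqref{eq:isolated}, no argument in the last sum equals $\alpha$. Thus $g^{(r-1)}$ has a jump of size $1$ at $\alpha$, and on either side of $\alpha$ the function $g$ is $C^r$ with $|g^{(r)}|\le n$.

One of the one-sided limits of $g^{(r-1)}$ at $\alpha$ has magnitude at least $1/2$. On that side,
\[
|g^{(r-1)}|\ \ge\ \tfrac12-n\epsilon\ \ge\ \tfrac14
\]
along an open interval of length $\epsilon=4^{r-1}h$. Apply Fact~\ref{fact:quarter} successively to $g^{(r-2)},\dots,g$. There are $r-1$ steps, each with $\ell\ge h$, and they leave an interval of length $h$ on which $|g|\ge h^{r-1}/4=\tau$. This interval lies in $[-5/4,5/4]$, where the density of $t$ exceeds $1/6$. Since $\|f_\zeta(\bw)\|\ge|g(t)|$, the probability in the claim is at least $\frac34\cdot\frac h6$.
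\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kink}]
Let $N=\lceil n/\tau\rceil$ and $\mathcal Z=\{\zeta\in N^{-1}\mathbb Z^n:\|\zeta\|_\infty=1\}$. Call neuron $k$ \emph{good} for $\zeta\in\mathcal Z$ if $|a_k|\ge1$ and $\|f_\zeta(\bw_k)\|\ge\tau$. Since $\Pr(|a_k|\ge1)\ge1/4$, Claim~\ref{claim:one} shows that each neuron is good with probability at least $h/32$, independently of the others.

The Chernoff bound states that a binomial variable $S$ satisfies $\Pr(S\le\E S/2)\le e^{-\E S/8}$. So every $\zeta\in\mathcal Z$ has at least $mh/64$ good neurons, except with probability at most
\[
(2N+1)^n\,e^{-mh/256}\ \le\ e^{-mh/512}.
\]
The last inequality holds once $m\ge512\,nh^{-1}\log(2N+1)$, and this threshold is $O(n^2\delta^{-1}\log(n/\delta))$.

Outside the exceptional event, take any $\xi\in\R^n$ with $\|\xi\|_\infty=1$. Rounding each coordinate to a nearest multiple of $1/N$ gives some $\zeta\in\mathcal Z$. As $|\phi'|\le1$, we have $\|f_\xi(\bw)-f_\zeta(\bw)\|\le n/(2N)\le\tau/2$ for every $\bw$. Keep in \eqref{eq:form} only the neurons that are good for $\zeta$, and use $\|\xi\|^2\le n$:
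\[
\frac{\xi^T\bG\xi}{\|\xi\|^2}\ \ge\ \frac1n\cdot\frac h{64}\cdot\Big(\frac\tau2\Big)^2=\frac{h^{2r-1}}{2^{12}\,n}.
\]
Substituting $h=\delta/(4^rn)$ gives the theorem.
\end{proof}

\section{Upper Bound for \texorpdfstring{$\tanh$}{tanh}}\label{app:tanh}

Let $u=\tanh'=1/\cosh^2$ and $Z\sim\mathcal N(0,1)$.

\begin{claim}\label{claim:approx}
For every integer $s\ge0$ there is a polynomial $q$ of degree less than $4s^2$ (the zero polynomial if $s=0$) such that $\E(u(Z)-q(Z))^2\le16\cdot3^{-s}$.
\end{claim}

\begin{proof}
The case $s=0$ holds because $|u|\le1$ on $\R$. Let $s\ge1$. For $|y|\le1$ we have $|\cosh(x+iy)|^2=\sinh^2x+\cos^2y>1/4$. Cauchy's estimate on discs of radius $1$ gives $|u^{(s)}|\le4\,s!\le4s^s$ on $\R$.

Expand $u=\sum_jc_jH_j$ in the orthonormal Hermite basis for the law of $Z$. By Gaussian integration by parts, the coefficient of $H_{j-s}$ in $u^{(s)}$ is $c_j\sqrt{j(j-1)\cdots(j-s+1)}$. When $j\ge4s^2$, each of the $s$ factors is at least $3s^2$. Parseval's identity now gives
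\[
(3s^2)^s\sum_{j\ge4s^2}c_j^2\ \le\ \E\,u^{(s)}(Z)^2\ \le\ 16\,s^{2s}.
\]
Take $q=\sum_{j<4s^2}c_jH_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tanh}]
For a function $\psi$, let $\bM_\psi$ be the $md\times n$ matrix whose $i$-th column stacks the vectors $a_l\psi(\bw_l^T\bx_i)\bx_i$ for $1\le l\le m$. Then $\bG=\bM_u^T\bM_u/m$ and $\E\|\bM_\psi\|_F^2=mn\,\E\,\psi(Z)^2$.

Take $q$ from Claim~\ref{claim:approx} with $s=\lfloor k^{1/(2d')}/3\rfloor$, so that $(4s^2+1)^{d'}\le k$. Each row of $\bM_q$ lists the values at the data of a polynomial on their span that has degree at most $4s^2$ and no constant term. Counting monomials gives $\operatorname{rank}\bM_q\le(4s^2+1)^{d'}-1<k$. The min-max principle, applied on the kernel of $\bM_q$, yields $\lambda_k(\bG)\le\|\bM_{u-q}\|_F^2/m$. Therefore
\[
\E\,\lambda_k(\bG)\le16\,n\,3^{-s}\le48\,n\exp\big(-k^{1/(2d')}/3\big).
\]

Now let $k=\lceil n/d'\rceil$. Since $d'\le2^{d'}$, we have $k^{1/(2d')}\ge n^{1/(2d')}/\sqrt2$. By Markov's inequality, with probability at least $1-n^{-3.5}$, this eigenvalue and all later ones are at most $48\,n^{4.5}\exp(-n^{1/(2d')}/5)$. If $d'=O(\log^{0.75}n)$, then $n^{1/(2d')}=\exp(\Omega(\log^{0.25}n))$ grows faster than $\log n$, so the prefactor is absorbed in the exponent.
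\end{proof}

\section{Optimality of the Exponent of the Separation}\label{app:sharp}

\begin{proof}[Proof of Proposition~\ref{prop:sharp}]
The first inequality is concavity of $\lmin$. For the second, write $\delta=\sin\theta$ with $0<\theta\le1/(2r)$, and let $\bx(s)=(\cos s,\sin s)$. Use the points $\bx(j\theta)$ and the coefficients $\zeta_j=(-1)^{r-j}\binom rj$ for $0\le j\le r$. Then $f_\zeta(\bw)$ is the $r$-th forward difference at $0$, with step $\theta$, of
\[
F(s)=\phi'(\bw^T\bx(s))\,\bx(s).
\]

Put $\bw=(z_1,z_2)$ and $R=1+\|\bw\|$. For $r=1$ we have $\|F\|\le1$, and for $r\ge2$ the derivative $F^{(r-2)}$ is $O(R^{r-1})$-Lipschitz. So $\|f_\zeta(\bw)\|=O((R\theta)^{r-1})$ for every $\bw$. If $\bw^T\bx(s)\ne\alpha$ throughout $[0,r\theta]$, then $F$ is $C^r$ there with $\|F^{(r)}\|=O(R^r)$, and the bound improves to $O((R\theta)^r)$.

In the remaining case $|z_1-\alpha|\le r\theta\|\bw\|$. This forces $\|\bw\|\le2(1+|z_2|)$, so given $z_2$ this case has probability $O(\theta(1+|z_2|))$. Gaussian moments are finite and $\|\zeta\|\ge1$, hence
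\[
\lmin(\bG^\infty)\le\E\|f_\zeta(\bw)\|^2=O(\theta^{2r})+O(\theta\cdot\theta^{2r-2})=O(\delta^{2r-1}).\qedhere
\]
\end{proof}

\end{document}
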